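# On Line Searches that Give Variable Metric Algorithms a Q-order Greater than One

Claude

*Autonomous unpublished manuscript*

With perfect line searches the Q-order of convergence of variable metric algorithms can be 1, even for a smooth uniformly convex function. We show that a change of step-length alone removes this behaviour. If a function of $n\ge2$ variables is uniformly convex and has a Lipschitz continuous Hessian, then an explicit imperfect line search gives the BFGS algorithm a Q-order of at least $1+1/(100n)$, from every starting point and every positive definite initial matrix. The same holds for each member of the convex Broyden class other than DFP. If the Hessian has Hölder exponent $\nu$, the order $1+\nu/(100n)$ can be guaranteed.

## 1. Introduction

We ask whether some choice of step-length forces a variable metric algorithm to converge with Q-order greater than 1. Throughout, $F$ is a twice continuously differentiable, uniformly convex function on $\mathbb R^n$, $n\ge2$, with minimizer $x^*$, and for some $\nu\in(0,1]$

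$$\|\nabla^2F(x)-\nabla^2F(x^*)\|=O(\|x-x^*\|^\nu)\quad\text{as }x\to x^*. \tag{1.1}$$

Norms are Euclidean. Given $x_1\ne x^*$ and a symmetric positive definite $B_1$, the algorithm sets

$$g_k=\nabla F(x_k),\qquad d_k=-B_k^{-1}g_k,\qquad x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

With $\delta_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the next matrix is

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{y_ky_k^T}{\delta_k^Ty_k}+\phi\,(\delta_k^TB_k\delta_k)w_kw_k^T,\qquad w_k=\frac{y_k}{\delta_k^Ty_k}-\frac{B_k\delta_k}{\delta_k^TB_k\delta_k} \tag{1.3}$$

(Broyden, 1970). We fix $\phi\in[0,1)$. The value $\phi=0$ gives the BFGS formula, and $\phi=1$ would give DFP. Write $e_k=\|x_k-x^*\|$. The Q-order is the supremum of the numbers $q\ge1$ for which

$$e_{k+1}=O(e_k^q). \tag{1.4}$$

Let $\hat\alpha_k$ be the perfect step-length, which minimizes $F(x_k+\alpha d_k)$. When $\alpha_k=\hat\alpha_k$, convergence is superlinear (Powell, 1971; Dixon, 1972) and $n$-step quadratic (Burmeister, 1973). Powell (1984) asked for the least Q-order. Yuan (1984) found that its infimum over twice continuously differentiable functions is 1, and raised the possibility of a relation between the Q-order and the continuity of the Hessian. Liu, Li & Wen (2026) then obtained Q-order exactly 1 for an infinitely differentiable function; see also Miao et al. (2026). Unit steps are no remedy, for with them even the R-order can be 1 (Powell, 1984).

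The known bounds on the order concern several steps together. Stoer (1975) obtained R-order at least $2^{1/n}$ for sufficiently accurate imperfect searches. Ritter (1980) proved $e_{k+1}=O(e_ke_{k-n+1})$ under a condition on the iterates, without which the bound can fail (Xu & Hu, 2026). Kumada, Marumo & Takeda (2027) proved an analogous bound for a method that updates along extreme generalized eigenvectors instead of along the steps. Estimates of these kinds do not imply (1.4) with $q>1$.

We establish (1.4) with $q>1$ in every dimension, for the unmodified formula (1.3) and with no assumption on the directions that are generated. We know of no earlier result of this kind. The line search that achieves it keeps a prescribed distance from the perfect step.

## 2. The Result

For $g=\nabla F(x_k+\alpha d_k)$, let $\theta$ be the angle between $g$ and $d_k$, and define

$$\chi_k(\alpha)=\|g\|\cos^6\theta=\frac{(d_k^Tg)^6}{\|d_k\|^6\|g\|^5}, \tag{2.1}$$

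with $\chi_k(\alpha)=0$ if $g=0$. This function is continuous and vanishes at $\hat\alpha_k$. Hence the following search, which has a parameter $\mu>0$, is always possible.

*Line search.* If $\chi_k(\hat\alpha_k/2)\le\|g_k\|^{1+\mu}$, take $\alpha_k=\hat\alpha_k/2$. Otherwise take any $\alpha_k\in[\hat\alpha_k/2,\hat\alpha_k]$ such that

$$\tfrac12\|g_k\|^{1+\mu}\le\chi_k(\alpha_k)\le\|g_k\|^{1+\mu}. \tag{2.2}$$

Only gradients on the current line are used.

**THEOREM 2.1.** *Let $F$ be twice continuously differentiable and uniformly convex, let (1.1) hold, and let $0<\mu\le\nu/(50n)$. For every $\phi\in[0,1)$, every $x_1\ne x^*$ and every positive definite $B_1$, the algorithm (1.2)–(1.3) with this line search converges to $x^*$. There are positive constants $c$ and $C$, depending on the run, such that*

$$c\,e_k^{1+\mu}\le e_{k+1}\le C\,e_k^{1+\mu/2} \tag{2.3}$$

*for all large $k$. In particular, $\mu=\nu/(50n)$ gives a Q-order of at least $1+\nu/(100n)$.*

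*Outline of Proof.* A step can be slow for two reasons. The preceding step may have been so successful that $B_k$ is inaccurate on the new scale, as in Yuan's example. The first inequality in (2.2) excludes this. Alternatively, the error may enter a direction that has not been searched for a long time. The main work is to show that this troubles the algorithm only finitely often.

Normalize so that $x^*=0$ and $\nabla^2F(0)=I$. Let $p_k$ and $A_k$ be the parts of $x_k$ and $B_k^{-1}-I$ that are orthogonal to the last step. Up to small errors, $p_k$ obeys a linear recurrence. After a change of basis, so does the whole Krylov matrix

$$W_k=[\,p_k,\ A_kp_k,\ \dots,\ A_k^{n-1}p_k\,]. \tag{2.4}$$

The symmetry of $A_k$ and condition (2.2) limit how fast the rate of decay of a solution of this recurrence can grow. Consequently a solution that has once become significant never sinks back to the level of the non-quadratic terms of $F$. The singular values of $W_k$ therefore separate into a fixed number of large ones and a negligible remainder. Finally, we run the adjoint recurrence backwards from a slow step. This shows that one of the large singular values would have been too small $24n$ iterations earlier. The complete proof is in the Appendix.

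## 3. Discussion

For two variables a simpler rule gives a much higher order. It accepts the perfect step unless that step is too successful.

**THEOREM 3.1.** *Let $n=2$, let $F$, $\phi$, $x_1$ and $B_1$ be as in Theorem 2.1, and let $q>1$ satisfy $q^2(q-1)=\nu$. Take $\alpha_k=\hat\alpha_k$ if $\|\nabla F(x_k+\hat\alpha_kd_k)\|\ge\|g_k\|^{q^2}$, and otherwise take*

$$\alpha_k=\bigl(1-\min\{\tfrac12,\|g_k\|^{q-1}\}\bigr)\hat\alpha_k.$$

*Then $e_k\to0$ and $e_{k+1}=O(e_k^q)$. When $\nu=1$, $q=1.4655\ldots$.*

In general the guaranteed order must depend on both $n$ and $\nu$. This follows from the resisting oracle method of Nemirovsky & Yudin (1983), and we record the bound for comparison. It and Theorem 3.1 are proved in the Appendix.

**PROPOSITION 3.2.** *Let $n\ge3$ and $J=\lfloor(n-1)/2\rfloor$, and fix $\nu$, $\phi$, $x_1$ and $B_1$. Suppose that a deterministic rule chooses $\alpha_k>0$ from the values of $F$ and $\nabla F$ on the first $k$ search lines. Then, for some $F$ satisfying the conditions of Section 1, the algorithm neither terminates nor converges with Q-order greater than $(1+J\nu)^{1/J}$.*

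Thus, for $n\ge3$, the supremum $q(n,\nu)$ of the Q-orders that such rules can guarantee satisfies

$$1+\frac{\nu}{100n}\le q(n,\nu)\le(1+J\nu)^{1/J}\le1+\nu. \tag{3.1}$$

For fixed $n$, the excess over 1 lies between two constant multiples of the Hölder exponent. So a relation of the kind that Yuan suggested does hold once the step-length is free, although it fails for perfect searches. For $\nu=1$ the two bounds on the excess differ by a factor of order $\log n$. We have not closed this gap, and we do not claim that Theorem 3.1 is optimal.

The guarantee has a price. Quadratic termination is lost, and (2.3) limits the R-order to $1+\mu$, which is below that of perfect searches. The theorem concerns regular progress at every late step, and does not promise fewer iterations. The constants in (2.3), and the iteration from which it holds, are not estimated.

The restriction $\phi<1$ is used only to obtain R-linear convergence. Hence (2.3) also holds for any DFP run with our line search that converges R-linearly.

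## Appendix

We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$, and $a_k\asymp b_k$ if the reverse also holds. Constants may depend on the run.

An affine change of variables preserves (1.2), (1.3) and the products $d_k^Tg$, and alters norms by bounded factors. We therefore assume that $x^*=0$ and $\nabla^2F(0)=I$, and use the tests in the line searches only up to such factors. Define

$$H_k=B_k^{-1},\qquad u_k=d_k/\|d_k\|,\qquad P_k=I-u_ku_k^T,\qquad \psi_k=|u_k^Tu_{k-1}|,$$

$$p_k=P_{k-1}x_k,\qquad A_k=P_{k-1}(H_k-I)P_{k-1},\qquad T_k=P_kA_k,\qquad \varepsilon_k=e_{k-1}^\nu.$$

The first lemma collects facts that follow by classical arguments (compare Fletcher, 1970; Dennis & Moré, 1974; Byrd & Nocedal, 1989).

**LEMMA A.1.** *Suppose that $\alpha_k\in[\hat\alpha_k/2,\hat\alpha_k]$ and $x_k\ne0$ for all $k$. Then $e_k\to0$, the matrices $B_k$ and $H_k$ are bounded, $\|d_k\|\asymp e_k$, $A_ku_k\to0$ and $p_{k+1}=o(e_k)$. Further, there are bounded numbers $\tau_k$ such that, with*

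$$N_k=I-\tau_ku_ku_k^TA_k\to I,\qquad \bar A_k=A_kN_k=N_k^TA_k,$$

*we have*

$$A_{k+1}=P_k\bar A_kP_k+O(\varepsilon_k), \tag{A.1}$$

$$p_{k+1}=-T_kp_k+O(\varepsilon_ke_k), \tag{A.2}$$

$$P_{k-1}u_k=-(p_k+A_kp_k)/\|d_k\|+O(\varepsilon_k), \tag{A.3}$$

$$\psi_k\|d_k\|=|u_{k-1}^Tx_k|+O(\varepsilon_ke_k)=|u_{k-1}^Tg_k|+O(\varepsilon_ke_k). \tag{A.4}$$

*Proof.* Let the eigenvalues of $\nabla^2F$ lie in $[m_0,M_0]$, $m_0>0$, on the initial level set. Put $f(\alpha)=F(x_k+\alpha d_k)$. Since $|f'(0)|\le M_0\hat\alpha_k\|d_k\|^2$ and $f'(\alpha_k)\le0$,

$$f'(\alpha_k)-f'(0)\ge\frac{m_0}{2M_0}|f'(0)|,\qquad f(0)-f(\alpha_k)\ge\frac{m_0}2\alpha_k^2\|d_k\|^2\ge\frac{m_0}{4M_0}\alpha_k|f'(0)|.$$

These are the Wolfe conditions with fixed constants. Byrd, Nocedal & Yuan (1987) prove that, under those conditions, the algorithm with $\phi\in[0,1)$ converges R-linearly on a twice continuously differentiable uniformly convex function, for any positive definite $B_1$. Hence $\sum\varepsilon_k<\infty$. Descent gives $e_{k+1}\lesssim e_k$, so $y_k=\delta_k+O(\varepsilon_{k+1}\|\delta_k\|)$.

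Put $V=I-\delta_ky_k^T/\delta_k^Ty_k=P_k+O(\varepsilon_{k+1})$. The matrix $B_{k+1}$ lies between its BFGS and DFP values, so

$$H_{k+1}\preceq VH_kV^T+\frac{\delta_k\delta_k^T}{\delta_k^Ty_k},\qquad B_{k+1}\preceq V^TB_kV+\frac{y_ky_k^T}{\delta_k^Ty_k}.$$

Therefore $t_k=\operatorname{tr}(B_k+H_k)$ satisfies

$$t_{k+1}\le(1+C\varepsilon_{k+1})t_k-u_k^T(B_k+H_k-2I)u_k.$$

The subtracted term equals $\|B_k^{1/2}(H_k-I)u_k\|^2$. Thus $t_k$ is bounded and $(H_k-I)u_k\to0$. It follows that $x_k=-d_k+o(e_k)$, and so $p_{k+1}=P_kx_k=o(e_k)$.

In the inverse form of (1.3), $H_{k+1}$ is its BFGS value minus $\phi_k'(y_k^TH_ky_k)vv^T$, where $\phi_k'\in[0,1]$ and $v=\delta_k/\delta_k^Ty_k-H_ky_k/y_k^TH_ky_k$. With $E_k=H_k-I$ and $\tau_k=\phi_k'/u_k^TH_ku_k$, this gives

$$E_{k+1}=P_k(E_k-\tau_kE_ku_ku_k^TE_k)P_k+O(\varepsilon_{k+1}).$$

Hence $E_k=A_k+O(\varepsilon_k)$, which yields $A_ku_k\to0$ and (A.1). Finally,

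$$-d_k=H_kg_k=x_k+A_kp_k+O(\varepsilon_ke_k).$$

Applying $P_k$, $P_{k-1}$ and $u_{k-1}^T$ gives (A.2), (A.3) and (A.4). ∎

Until the proof of Theorem 2.1 is complete, its hypotheses are in force. No iterate is $0$, because $\alpha_k<\hat\alpha_k$. Put

$$\beta_k=e_k/e_{k-1},\qquad \ell_k=e_{k-1}^\mu,\qquad \gamma=3n\mu,\qquad\text{so that}\quad 6\mu\le\gamma\le0.06\,\nu.$$

We have $|f'(\hat\alpha_k/2)|\ge(m_0/2M_0)|f'(0)|\gtrsim e_k\|d_k\|$, and the gradient at that point is $O(e_k)$. So $\chi_k(\hat\alpha_k/2)\gtrsim e_k$, and (2.2) holds for all large $k$. It says that

$$|u_{k-1}^Tg_k|/e_k\asymp(\ell_k/\beta_k)^{1/6}.$$

Since $\beta_k\lesssim1$, this quantity dominates $\varepsilon_k$. Thus (A.4) gives

$$\beta_k\psi_k^6\asymp\ell_k,\qquad\text{and hence}\qquad \beta_k\gtrsim\ell_k,\quad \psi_k\gtrsim\ell_k^{1/6}. \tag{A.5}$$

This already proves the first inequality in (2.3). Also $|u_{k-1}^Tx_k|\asymp\psi_ke_k$, so

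$$\text{either}\quad\|p_k\|\ge e_k/2,\qquad\text{or}\quad\psi_k\gtrsim1\ \text{ and }\ \beta_k\lesssim\ell_k. \tag{A.6}$$

As $p_k=o(e_{k-1})$, it follows that $\beta_k\to0$. Therefore $\ell_{k+1}/\ell_k\to0$, and for each constant $K$ we have $K^k\le e_k^{-\mu}$ eventually. By (A.5), $\varepsilon_{k-2}\lesssim e_k^{\nu-3\mu}$. Since $\mu\le\nu/100$,

$$K^k\varepsilon_{k-2}\ell_k^{-5}\lesssim e_k^{\nu-9\mu}=o(e_k^{12\gamma}). \tag{A.7}$$

This estimate controls all the errors caused by the non-quadratic part of $F$.

**LEMMA A.2.** *There are vectors $\omega_k$ such that*

$$P_{k-1}u_k=A_k\omega_k+O(\varepsilon_{k-1}\ell_k^{-2}),\qquad \|\omega_k\|\lesssim\psi_k^2/\ell_k. \tag{A.8}$$

*Moreover, for large $k$ and every $z\perp u_{k-2}$, the vectors $z'=T_{k-1}z$ and $z''=T_kz'$ satisfy*

$$\|z'\|^2\le\|z''\|\bigl(\|z\|+C\|z'\|/\ell_k\bigr)+C\varepsilon_{k-2}\ell_k^{-3}\|z\|^2. \tag{A.9}$$

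*Proof.* Let

$$R_k=I-\frac{u_{k-1}u_k^T}{u_k^Tu_{k-1}},\qquad S_k=R_kN_k^{-1}.$$

Both matrices have norm $O(1/\psi_k)$, and $\|R_kw-w\|=|u_k^Tw|/\psi_k$ for every $w$. We have $P_kR_k=R_k$, $A_kR_k=A_k$ and $\bar A_kR_k=\bar A_k$. With (A.1), these identities give

$$A_k=R_k^TT_k,\qquad T_k=A_{k+1}S_k+O(\varepsilon_k/\psi_k). \tag{A.10}$$

Using the second relation at $k-1$ and then the first at $k$, we obtain

$$\|z'\|^2=z''^TR_kS_{k-1}z+O(\varepsilon_{k-1}\ell_k^{-1}\|z\|^2). \tag{A.11}$$

First take $z=p_{k-1}$. By (A.2), (A.5) and (A.7),

$$\|p_k\|^2\le\frac{Ce_{k+1}e_{k-1}}{\psi_k\psi_{k-1}}+o(e_k^2).$$

In the first case of (A.6), this gives $\beta_{k+1}\gtrsim\beta_k\psi_k\psi_{k-1}$, and hence $\psi_{k+1}^6\lesssim\psi_k^5/\psi_{k-1}$ by (A.5). In the second case the last inequality is trivial. Thus

$$(\psi_{k+1}^2/\psi_k)^3\lesssim\psi_k^2/\psi_{k-1},$$

so the sequence $\psi_k^2/\psi_{k-1}$ is bounded.

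Now set $\omega_k=(S_{k-1}p_{k-1}-p_k)/\|d_k\|$. The first part of (A.8) follows from (A.2), (A.3) and (A.10). The second follows from

$$\|\omega_k\|\lesssim\frac1{\psi_{k-1}\beta_k}\lesssim\frac1{\psi_k^2\beta_k}\asymp\frac{\psi_k^4}{\ell_k}.$$

For general $z\perp u_{k-2}$, put $w=S_{k-1}z$. By (A.10), $\|A_{k-1}z\|\lesssim\|z'\|/\psi_{k-1}$. Also $N_{k-1}^{-1}z-z=O(\|A_{k-1}z\|)$, and (A.8) gives

$$u_{k-1}^Tz=\omega_{k-1}^TA_{k-1}z+O(\varepsilon_{k-2}\ell_k^{-2}\|z\|).$$

Therefore

$$\|w-z\|\lesssim\frac{\|\omega_{k-1}\|+1}{\psi_{k-1}^2}\|z'\|+\varepsilon_{k-2}\ell_k^{-3}\|z\|\lesssim\frac{\|z'\|}{\ell_k}+\varepsilon_{k-2}\ell_k^{-3}\|z\|.$$

Next, $w\perp u_{k-1}$, $\|w\|\lesssim\|z\|/\psi_{k-1}$ and $A_kw=z'+O(\varepsilon_{k-1}\|z\|/\psi_{k-1})$. So (A.8) gives the same final bound for $\|R_kw-w\|=|u_k^Tw|/\psi_k$. Substituting in (A.11), and using $\|z''\|\lesssim\|z\|$, proves (A.9). ∎

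The next lemma shows that, on average, $\beta_k$ is not much larger than $\ell_k$.

**LEMMA A.3.** *There is an integer $k_0$ with the following property. For each constant $K\ge1$, all sufficiently large $k$, and all $i$ with $k_0\le i<k$,*

$$\prod_{j=i+1}^k\ell_j\ge K^k\,\frac{e_k^{1+\gamma}}{e_i}. \tag{A.12}$$

*Proof.* Let $\iota=\sqrt{-1}$. For $t>0$ and a symmetric matrix $A$ with eigenvalues $\lambda_j$, put

$$\Phi(A,t)=|\det(I+\iota A/t)|=\prod_j(1+\lambda_j^2/t^2)^{1/2}\ge1.$$

The matrix $M=(I+\iota A/t)^{-1}$ satisfies $\|M\|\le1$ and $\|MA\|\le t$. Since $\bar A_k=A_k-\tau_kA_ku_ku_k^TA_k$, the determinant formula for a rank-one change gives

$$\Phi(\bar A_k,t)\le(1+\tau_k\|A_ku_k\|)\,\Phi(A_k,t).$$

Now let $M$ correspond to $A=\bar A_k$ and $t=\ell_k$. By Cramer's rule,

$$\Phi(P_k\bar A_kP_k,\ell_k)=|u_k^TMu_k|\,\Phi(\bar A_k,\ell_k).$$

We have $M=M^T$, $Mu_{k-1}=u_{k-1}$ and $A_k\omega_k=\bar A_kN_k^{-1}\omega_k$. Hence (A.7) and (A.8) give

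$$|u_k^TMu_k|\le\psi_k^2+\|MP_{k-1}u_k\|\lesssim\psi_k^2.$$

The error in (A.1) moves each eigenvalue by $o(\ell_k)$, and $A_k$ has rank at most $n-1$. Consequently

$$\Phi(A_{k+1},\ell_k)\lesssim\psi_k^2\,\Phi(A_k,\ell_k)\le\psi_k^2(\ell_{k-1}/\ell_k)^{n-1}\Phi(A_k,\ell_{k-1}).$$

Multiplying these inequalities and using $\Phi\ge1$, we find that

$$\prod_{j=k_0+1}^k\psi_j^2\ge C^{-k}\ell_k^{\,n-1}.$$

Every subproduct obeys the same bound, as $\psi_j\le1$. By (A.5), and with a larger $C$, the left side of (A.12) is at least $C^{-k}e_k^{1+\gamma-3\mu}/e_i$. The spare factor $e_k^{-3\mu}$ eventually exceeds $(CK)^k$. ∎

The columns of the matrix $W_k$ in (2.4) are orthogonal to $u_{k-1}$, and $\|W_k\|\asymp\|p_k\|\le e_k$.

**LEMMA A.4.** *There are matrices $U_k\to I$ and bounded matrices $D_k$ such that*

$$W_{k+1}=-T_kW_kU_k+O(\varepsilon_ke_k),\qquad A_kW_{k+1}=W_kD_k+O(\varepsilon_ke_k). \tag{A.13}$$

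*Proof.* Let $c_0,\dots,c_{n-1}$ be the coordinate vectors. By the Cayley–Hamilton theorem, $A_kW_k=W_kC_k$, where $C_k$ is a bounded companion matrix with $C_kc_j=c_{j+1}$ for $j<n-1$. By (A.3),

$$A_ku_k=-A_kW_k(c_0+c_1)/\|d_k\|+O(\varepsilon_k).$$

Because $A_ku_k\to0$, each of $T_kW_k$ and $N_kT_kW_k$ has the form $A_kW_k+u_kw^T$ with $w=o(e_k)$. Multiply the first by $A_k$ and the second by $P_kA_k$. Using (A.1), we obtain

$$A_kT_kW_k=A_kW_kC_k'+O(\varepsilon_ke_k),\qquad A_{k+1}T_kW_k=T_kW_kC_k''+O(\varepsilon_ke_k),$$

where $C_k'$ and $C_k''$ are both $C_k+o(1)$. The second relation and (A.2) give

$$A_{k+1}^jp_{k+1}=-T_kW_k(C_k'')^jc_0+O(\varepsilon_ke_k),\qquad 0\le j<n.$$

Let $U_k$ have the columns $(C_k'')^jc_0=c_j+o(1)$, and let $D_k=-C_kC_k'U_k$. ∎

**LEMMA A.5.** *There is an integer $m\ge0$ such that, for all large $k$, exactly $m$ singular values of $W_k$ are at least $e_k^{1+\gamma}$, and all the others are at most $e_k^{1+3\gamma}$.*

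*Proof.* Increase $k_0$ so that $\|U_k^{\pm1}\|\le2$ for $k\ge k_0$, and put

$$Z_k=(-1)^kW_kU_{k-1}^{-1}\cdots U_{k_0}^{-1}.$$

The singular values of $Z_k$ and $W_k$ agree within a factor $2^k$, and

$$Z_{k+1}=T_kZ_k+O(2^k\varepsilon_ke_k).$$

For a unit vector $a$, let $z_k=Z_ka$. Applying (A.9) to $z_{k-1}$ and using (A.7), we find, uniformly in $a$, that

$$\|z_k\|^2\le\|z_{k+1}\|\bigl(\|z_{k-1}\|+C\|z_k\|/\ell_k\bigr)+o(e_k^{2+12\gamma}).$$

Write $r_k=\|z_{k-1}\|/\|z_k\|$. There is then an integer $k_1>k_0$, independent of $a$, such that for $k\ge k_1$

$$\|z_k\|\ge e_k^{1+6\gamma}\quad\text{implies}\quad z_{k+1}\ne0\ \text{ and }\ r_{k+1}\le2r_k+2C/\ell_k. \tag{A.14}$$

Let $\rho=1+4\gamma$, and choose $K\ge1$ such that $\beta_k\ge\ell_k/K$. Since $\ell_{k+1}/\ell_k\to0$, we may increase $k_1$ so that, for $k\ge k_1$, (A.12) holds with this $K$ and

$$2(K/\ell_k)^\rho+2C/\ell_k\le(K/\ell_{k+1})^\rho.$$

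Let $\mathcal Y$ be the subspace of vectors $a$ for which $\|Z_ka\|=O(e_k^\rho)$. If a unit vector $a$ is not in $\mathcal Y$, then $\|z_k\|/e_k^\rho$ is unbounded. At some $i\ge k_1$ this quotient exceeds both 1 and its preceding value. Thus

$$\|z_i\|>e_i^\rho,\qquad r_i<(K/\ell_i)^\rho. \tag{A.15}$$

We claim that $r_k\le(K/\ell_k)^\rho$ and $\|z_k\|\ge e_k^{1+6\gamma}$ for all $k\ge i$. If both inequalities hold up to $k$, then (A.14) gives the first at $k+1$. The second then follows from (A.12):

$$\|z_{k+1}\|\ge\Bigl(e_i\prod_{j=i+1}^{k+1}\frac{\ell_j}K\Bigr)^\rho\ge e_{k+1}^{(1+\gamma)\rho}\ge e_{k+1}^{1+6\gamma}.$$

So (A.14) applies for all $k\ge i$, and it gives

$$\ell_{k+1}r_{k+1}\le2\beta_k^\mu(\ell_kr_k+C).$$

As $\beta_k\to0$, there is an integer $i'\ge i$, depending on $a$ only through $i$, such that $r_k\le1/\ell_k$ for $k>i'$. By (A.12) with $K=4$,

$$\|z_k\|\ge e_{i'}^{6\gamma}\,4^ke_k^{1+\gamma}\ge2^ke_k^{1+\gamma} \tag{A.16}$$

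for all $k$ beyond a threshold that depends only on $i$.

The strict inequalities (A.15) persist in a neighbourhood of $a$. By compactness, (A.16) holds for all large $k$ simultaneously on the unit sphere of $\mathcal Y^\perp$. On $\mathcal Y$, the norm of $Z_k$ is $O(e_k^{1+4\gamma})$, which is eventually below $2^{-k}e_k^{1+3\gamma}$. The min–max principle proves the lemma with $m=\dim\mathcal Y^\perp$. ∎

*Proof of Theorem 2.1.* By (A.6) it remains to show that

$$\xi=\|p_{k+1}\|/e_k\lesssim e_k^{\mu/2}.$$

This is immediate from Lemma A.5 if $m=0$. So let $m\ge1$, and consider a large $k$ for which $\xi\ge e_k^\mu$.

Let $\mathcal V_j$ be the span of the first $m$ left singular vectors of $W_j$, and let $\Pi_j$ be the orthogonal projection onto it. Then $\mathcal V_j\perp u_{j-1}$, and

$$\|(I-\Pi_j)W_j\|\le e_j^{1+3\gamma},\qquad \|W_j^T\zeta\|\ge e_j^{1+\gamma}\|\zeta\|\quad(\zeta\in\mathcal V_j). \tag{A.17}$$

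Any $\zeta\in\mathcal V_{j+1}$ equals $W_{j+1}a$ with $\|a\|\le\|\zeta\|/e_{j+1}^{1+\gamma}$, and $e_{j+1}^{1+\gamma}\gtrsim e_j^{1+2\gamma}$ by (A.5). The second relation in (A.13) therefore gives

$$\|(I-\Pi_j)A_j\zeta\|\lesssim e_j^\gamma\|\zeta\|\qquad(\zeta\in\mathcal V_{j+1}). \tag{A.18}$$

Put $h=24n$. Let $\zeta_{k+1}$ be a leading unit left singular vector of $W_{k+1}$, and define

$$\zeta_j=\Pi_jA_j\zeta_{j+1},\qquad j=k,k-1,\dots,k-h.$$

Since $A_j\zeta_{j+1}=T_j^T\zeta_{j+1}$, relations (A.13) and (A.17) give

$$W_j^T\zeta_j=-U_j^{-T}W_{j+1}^T\zeta_{j+1}+O(e_j^{1+3\gamma}\|\zeta_{j+1}\|).$$

By (A.17) the last term is $o(\|W_{j+1}^T\zeta_{j+1}\|)$. Hence $\|W_j^T\zeta_j\|\asymp\|W_{k+1}\|\asymp\xi e_k$ throughout this range. In particular, no $\zeta_j$ vanishes, and

$$\|\zeta_k\|\gtrsim\xi,\qquad e_{k-h}^{1+\gamma}\|\zeta_{k-h}\|\lesssim\xi e_k. \tag{A.19}$$

For $k-h<j\le k$, relations (A.1) and (A.18) give

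$$\|A_j\zeta_j\|\le\|N_{j-1}^TA_{j-1}\zeta_j\|+C\varepsilon_{j-1}\|\zeta_j\|\le2\|\zeta_{j-1}\|+Ce_{j-1}^\gamma\|\zeta_j\|.$$

Also $\|\zeta_j\|^2=\zeta_j^TA_j\zeta_{j+1}\le\|A_j\zeta_j\|\,\|\zeta_{j+1}\|$. So the quotients $s_j=\|\zeta_j\|/\|\zeta_{j+1}\|$ satisfy

$$s_j\le2s_{j-1}+Ce_{k-h}^\gamma.$$

Now $(1+\mu)^h\le\exp(0.48)<2$, so (A.5) gives $e_{k-h}^\gamma\lesssim e_k^{\gamma/2}\le e_k^{3\mu}=o(\xi)$. Since $s_k\gtrsim\xi$, each of $s_k,\dots,s_{k-h}$ is at least a constant multiple of $\xi$. Thus $\|\zeta_{k-h}\|\gtrsim\xi^{h+1}$, and (A.19) yields

$$\xi^h\lesssim e_k/e_{k-h}^{1+\gamma}.$$

Finally, $h\mu=8\gamma$, and (A.12) gives

$$\frac{e_k^{1+\gamma}}{e_{k-h}}\le\prod_{j=k-h+1}^k\ell_j\le e_{k-h}^{8\gamma}.$$

Therefore $e_{k-h}\ge e_k^{(1+\gamma)/(1+8\gamma)}$, and

$$\xi^h\lesssim e_k^{\gamma(6-\gamma)/(1+8\gamma)}\le e_k^{4\gamma},$$

because $\gamma\le0.06$. As $4\gamma/h=\mu/2$, the theorem follows. ∎

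*Proof of Theorem 3.1.* No iterate is $0$, and Lemma A.1 applies. The point $\hat x=x_k+\hat\alpha_kd_k$ satisfies $P_k\hat x=p_{k+1}$ and $u_k^T\hat x=O(\|\hat x\|^{1+\nu})$, so $\|\hat x\|\asymp\|p_{k+1}\|$. Hence a perfect step gives

$$e_{k+1}\asymp\|p_{k+1}\|\gtrsim e_k^{q^2},$$

while a shortened step gives

$$\|p_{k+1}\|\lesssim e_k^{q^2},\qquad e_{k+1}\asymp e_k^q.$$

It is therefore enough to prove that $\|p_{k+1}\|\lesssim e_k^q$.

Whichever kind of step led to $x_k$, we have $e_k\gtrsim e_{k-1}^{q^2}$, so $\varepsilon_k\lesssim e_k^{\nu/q^2}=e_k^{q-1}$. By (A.2),

$$\|p_{k+1}\|\le\|T_kp_k\|+O(e_k^q).$$

If that step was shortened, then $\|p_k\|\lesssim e_{k-1}^{q^2}\asymp e_k^q$, as required. If it was perfect, then $\psi_k\lesssim\varepsilon_k$ by (A.4). In two dimensions $\|P_kz\|=\psi_k\|z\|$ for $z\perp u_{k-1}$, so $\|T_kp_k\|\lesssim\varepsilon_ke_k\lesssim e_k^q$. This last case is essentially the two-variable estimate of Powell (1984). ∎

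*Proof of Proposition 3.2.* Start with $F_0(x)=\frac12\|x-c\|^2$, where $\|x_1-c\|=1$, and with a small $r_0>0$. Suppose that a smooth $F_i$ has been constructed with the following two properties. It is a positive definite quadratic on a ball $\mathcal B_i$ of radius $r_i$ about its minimizer, measured in the norm of that quadratic. Its first $iJ$ search lines miss $\mathcal B_i$.

Use coordinates in which this quadratic is $\frac12\|x\|^2$ plus a constant. Put $\sigma=r_i^\nu$. Let $\kappa$ be a fixed smooth function that equals 1 on $[0,\frac12]$ and 0 on $[1,\infty)$, and define

$$F_{i+1}(x)=F_i(x)+\sigma\,\kappa(\|x\|/r_i)\Bigl[r_iv_1^Tx+\sum_{j=1}^{J-1}(v_j^Tx)(v_{j+1}^Tx)\Bigr].$$

The orthonormal vectors $v_j$ are chosen in turn. Line $iJ+j$ is determined by the data on the earlier lines. Choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all points of lines $iJ+1,\dots,iJ+j$. Those points span at most $j+1$ dimensions and $2j<n$, so this is possible. On those lines, $F_{i+1}$ and $\nabla F_{i+1}$ do not depend on the later vectors, so the construction is consistent.

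On $\|x\|\le r_i/2$, the function $F_{i+1}$ is quadratic, and its minimizer $c'$ satisfies $\|c'\|\le2\sigma r_i$. On the span of the $v_j$ its Hessian is tridiagonal, with unit diagonal, off-diagonal entries $\sigma$ and determinant in $(0,1]$. Cramer's rule gives $|v_J^Tc'|\ge\sigma^Jr_i$. The $J$ new lines are orthogonal to $v_J$, so the induction continues with $r_{i+1}=\frac12r_i^{1+J\nu}$.

The $i$th correction has Hessian $O(r_i^\nu)$. For small $r_0$, the norms used are therefore uniformly equivalent, and $F=\lim F_i$ is twice continuously differentiable and uniformly convex. Its minimizer $x^*$ lies within $r_i/4$ of the centre of each $\mathcal B_i$.

To check (1.1), let $x\in\mathcal B_i\setminus\mathcal B_{i+1}$. If $\|x\|\ge r_i/2$ in the $i$th coordinates, then $\|x-x^*\|\gtrsim r_i$ and $\nabla^2F(x)-\nabla^2F(x^*)=O(r_i^\nu)$. Otherwise the same two statements hold with $r_{i+1}$ in place of $r_i$.

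Since $F=F_i$ outside $\mathcal B_i$, the run does not terminate, and $e_{iJ+1}\gtrsim r_i$. Moreover $\log(1/r_i)=O((1+J\nu)^i)$. Convergence satisfying (1.4) with $q>1$ would give $\log(1/e_k)\gtrsim q^k$. Hence $q^J\le1+J\nu$. ∎
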